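# Constrained Ellipsoid Fitting with Center on a Line: The Role of the Axis Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** The best algebraic ellipse with center on a given line can be found by tunneling, because a quartic polynomial controls the levels of the cost function. We ask what remains of this for ellipsoids in $\mathbb R^d$. For arbitrary data, at most $d(\rho+1/\rho)^2/4$ perfect fits of axis ratio at most $\rho$ can be separated from one another by center positions of positive cost. A similar bound holds for noisy data, given a gap between valleys and barriers. The integer part of the first bound is attained for nearly spherical ellipsoids, and the order $d\rho^{2-o(1)}$ is attained for $\rho\to\infty$ and $d\ge(\ln\rho)^4$. The complex roots of one polynomial provide $O(d^{3/2}\rho^2/\varepsilon)$ candidate centers. If an ellipsoid of axis ratio at most $\rho$ reaches a prescribed cost, one candidate reaches it up to a factor $1+O(\varepsilon)$. When $d$ is part of the input and $\rho$ is unrestricted, the problem is NP-hard. Under the Strong Exponential Time Hypothesis, no algorithm that is otherwise polynomial can lower the exponent of $\rho$.

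**Keywords** Ellipsoid fitting · Constrained cost function · Global optimization · Computational complexity

## 1 Introduction

Prior knowledge about the center can rescue an ellipse fit when the data are noisy or partly occluded. Waibel, Matthes and Gröll [17] treated the case of a center on a known line, such as the image of a rotational axis. They reduced the fit to a cost function of the position $\gamma$ on this line. The function is not convex, but the positions of equal cost are roots of a quartic. For nondegenerate data there are therefore at most two valleys below any level, and the roots show how to tunnel from one to the other.

The same prior knowledge makes sense for ellipsoids. In every dimension the algebraic fit is a convex problem if the center is free, and also if the center is known. The line is the simplest case in between.

**Task:** Let points $x_1,\dots,x_N\in\mathbb R^d$ and a line be given. Determine how many valleys the line can create in the cost function, and how much work is needed to find the deepest one.

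Both answers depend on the *axis ratio* $\rho$, the longest semi-axis divided by the shortest. We obtain:

- an approximate tunneling step with $O(d^{3/2}\rho^2/\varepsilon)$ candidate centers, valid for all ellipsoids of axis ratio at most $\rho$ (Theorem 1);
- a bound on the number of valleys that contain such ellipsoids, equal to $d(\rho+1/\rho)^2/4$ for perfect fits (Theorem 2);
- matching examples for $\rho$ near 1, and examples with $d\rho^{2-o(1)}$ valleys for large $\rho$ and $d\ge(\ln\rho)^4$ (Theorem 3);
- NP-hardness in variable dimension and, under the Strong Exponential Time Hypothesis, optimality of the exponent 2 in the computation time (Theorem 4).

The two upper bounds require no condition on the data and no search interval for $\gamma$.

### 1.1 Related Work

The method in [17] builds on the direct fit of Fitzgibbon et al. [4]. Li and Griffiths [9] and Kesäniemi and Virtanen [8] extend the direct fit to higher dimensions. Their quadratic normalizations admit only a part of all ellipsoids. Calafiore [3] admits all of them by using semidefinite programming. These methods leave the center free. Exact fits with a known center are studied by Saunderson et al. [14]. We know of no earlier valley bound or complexity result for a center on a line when $d\ge3$.

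A single nonconvex direction is known to make other optimization problems NP-hard [11,13]. Boveroux et al. [2] examine the complexity of linear programs with a scalar parameter in the constraint matrix, which is the structure of our exact fitting problem for axis-parallel ellipsoids. Our examples use two established devices: digits with geometric weights, as in Matsui [11], and linearized products, as in Sherali and Adams [15]. What is added here is their realization by data points, with an axis ratio small enough to match the upper bounds.

Lemma 2 applies the Bernstein inequality for rational functions [1], in the spirit of Spijker's arc length lemma [16]. We include its proof by the classical zero count of M. Riesz. Theorem 2 combines the orthogonal matrix associated with interlacing numbers, which goes back to Löwner [10], with a rank estimate of the kind used by Forster [5] and with Kantorovich's inequality.

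### 1.2 Paper Outline

Section 2 derives the cost function and proves the two upper bounds. Section 3 turns the tunneling step into an algorithm. Section 4 constructs data showing how far these results can be improved.

### 1.3 Notation

We write $A\succ0$ for positive definiteness, and $A\preceq B$ if $B-A$ is positive semi-definite. Symmetric $d\times d$ matrices are treated as vectors with the Frobenius norm $\|\cdot\|_F$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm. The matrix $X$ has rows $x_i^T$, and $Z=I_N-\frac1N\mathbf 1\mathbf 1^T$. A *quadric* is a polynomial of degree at most two. Throughout, $d\ge2$.

## 2 Problem Formulation

### 2.1 Establishing the Cost Function

After a translation, the line is $\{\gamma q:\gamma\in\mathbb R\}$ with $q\neq0$. An admissible ellipsoid has the equation
$$(x-\gamma q)^TA(x-\gamma q)+g=0,\qquad A\succ0 .$$
The least squares choice of $g$ centers the residuals. It is negative as soon as there are two distinct data points. The residual vector is then $D(\gamma)A$, where
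$$D(\gamma)=D_0-\gamma D_1,\qquad D_0A=Z\,(x_i^TAx_i)_{i=1}^N,\qquad D_1A=2ZXAq. \tag{1}$$
The map $D_1$ depends on $A$ only through $Aq$, so its rank is at most $d$.

### 2.2 Establishing Additional Constraints

As in [4,17], the determinant fixes the scale of $A$. We put
$$E(A,\gamma)=\frac{\|D(\gamma)A\|^2}{(\det A)^{2/d}},\qquad Q(\gamma)=\inf_{A\succ0}E(A,\gamma). \tag{2}$$
For $d=2$, the function $Q$ is four times the reduced cost function of [17]. Evaluating $Q$ is a convex problem, because $\{A\succ0:\det A\ge1\}$ is convex.

A fit is *perfect* if $E(A,\gamma)=0$. The squared axis ratio is the condition number of $A$. Since $\operatorname{tr}A=1$ implies $\det A\le1$, compactness gives
$$Q(\gamma)>0\quad\text{if }\ker D(\gamma)\text{ contains no nonzero }A\succeq0. \tag{3}$$

### 2.3 From Local to Global Minimum

Planar tunneling uses the real roots of a characteristic polynomial. Here the complex roots of a related polynomial are used to reparametrize the line. Fix a level $\lambda>0$ and let
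$$G(\gamma)=\begin{bmatrix}\sqrt\lambda\,I\\ D(\gamma)\end{bmatrix},\qquad r(\gamma)=\det\big(D(\gamma)^TD(\gamma)+\lambda I\big). \tag{4}$$

**Lemma 1** *The polynomial $r$ is positive on $\mathbb R$ and has degree $2h\le2d$.*

*Proof* The matrix $G$ has full column rank, and $r=\det G^TG$. By the Cauchy–Binet formula, $r$ is the sum of the squared maximal minors of $G$. Each minor has degree at most $\operatorname{rank}D_1\le d$. □

Let $u_j\pm iv_j$, with $v_j>0$, be the roots of $r$, listed with multiplicity. Define the *phase*
$$\varphi(\gamma)=\sum_{j=1}^h\arctan\frac{\gamma-u_j}{v_j}. \tag{5}$$
It increases from $-h\pi/2$ to $h\pi/2$.

**Lemma 2** *The orthogonal projector $P(\gamma)$ onto the range of $G(\gamma)$ satisfies*
$$\|P(\gamma)-P(\gamma')\|\le|\varphi(\gamma)-\varphi(\gamma')|.$$

*Proof* Take a unit vector $\xi$ and a real number $c$ with $|c|<1$. Put $f=c\,\xi^T(2P-I)\xi$, so that $|f|\le|c|$. Since $P=G(G^TG)^{-1}G^T$, the product $rf$ is a polynomial. Its degree is at most $2h$ because $f$ is bounded. We claim that $f'\le2\varphi'$. This is clear for $h=0$.

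For $h>0$, suppose that $f'(\gamma_0)>2\varphi'(\gamma_0)$. Choose $\alpha$ such that $S=\sin(2\varphi+\alpha)$ agrees with $f$ at $\gamma_0$ and increases there. The identity $e^{2i\arctan t}=(1+it)^2/(1+t^2)$ shows that $rS$ is also a polynomial of degree at most $2h$. Hence the nonzero function $S-f$ has at most $2h$ zeros on the circle $\mathbb R\cup\{\infty\}$.

The function $S$ takes the values $\pm1$ alternately at $2h$ points of this circle. Each of the $2h$ arcs between them contains a zero of $S-f$. On the arc containing $\gamma_0$, the function $S-f$ passes from negative to positive values, but it vanishes at $\gamma_0$ with negative derivative. This arc thus contains three zeros, a contradiction.

Letting $c\to\pm1$ gives $|\xi^TP'\xi|\le\varphi'$. Since $P'$ is symmetric, $\|P'\|\le\varphi'$. Integration finishes the proof. □

**Theorem 1** (Tunneling in $\mathbb R^d$) *Let $\lambda>0$, $\rho\ge1$ and $0<\varepsilon\le\frac12$, and put $\theta=\varepsilon/(\rho^2\sqrt{d+1})$. Suppose that $A$ has axis ratio at most $\rho$ and $E(A,\gamma)\le\lambda$. For every $\gamma'$ with $|\varphi(\gamma')-\varphi(\gamma)|\le\theta$, there is an $A'$ such that*
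$$(1-\varepsilon)A\preceq A'\preceq(1+\varepsilon)A,\qquad E(A',\gamma')\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\lambda. \tag{6}$$
*One such $\gamma'$ is among the candidates defined by*
$$\varphi(\gamma_l)=h\pi\Big(\frac{2l-1}{2K}-\frac12\Big),\qquad l=1,\dots,K,\qquad K=\Big\lceil\frac{\pi d\sqrt{d+1}\,\rho^2}{2\varepsilon}\Big\rceil. \tag{7}$$
*For $h=0$, any single candidate suffices.*

*Proof* Normalize $\det A=1$ and let $a$ be the smallest eigenvalue of $A$. Then $a\le1\le\rho^2a$, and $z=G(\gamma)A$ satisfies
$$\|z\|^2\le\lambda(d\rho^4a^2+1)\le\lambda(d+1)\rho^4a^2 .$$
Define $A'$ by $G(\gamma')A'=P(\gamma')z$. Since $P(\gamma)z=z$, Lemma 2 gives
$$\|G(\gamma')A'-G(\gamma)A\|\le\theta\|z\|\le\varepsilon a\sqrt\lambda .$$
The upper block yields $\|A'-A\|_F\le\varepsilon a$. This implies the matrix inequalities in (6), and hence $\det A'\ge(1-\varepsilon)^d$. The lower block yields $\|D(\gamma')A'\|\le(1+\varepsilon)\sqrt\lambda$. Together they give the cost bound. Finally, every value of $\varphi$ lies within $h\pi/(2K)\le\theta$ of a value in (7). □

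### 2.4 Number of Valleys

Valleys can be counted more accurately than by counting candidates. The idea is to pair the ellipsoid in each valley with a dual certificate for each barrier. This produces a matrix of rank at most $d$ that resembles an orthogonal matrix.

**Lemma 3** *Let $\gamma_1<\beta_1<\gamma_2<\dots<\beta_{n-1}<\gamma_n$. There are positive numbers $u_i,v_j$ such that the $n\times n$ matrix with entries*
$$U_{ij}=\frac{u_iv_j}{\gamma_i-\beta_j}\quad(j<n),\qquad U_{in}=u_iv_n$$
*is orthogonal.*

*Proof* By interlacing, the residues in
$$\frac{\prod_j(t-\beta_j)}{\prod_i(t-\gamma_i)}=\sum_i\frac{u_i^2}{t-\gamma_i}$$
are positive, and this defines the $u_i$. Setting $t=\beta_j$ shows that column $j$ is orthogonal to column $n$. Subtracting the equations for $\beta_j$ and $\beta_l$ shows that columns $j$ and $l$ are orthogonal. The $v_j$ normalize the columns. □

**Theorem 2** *Let $0\le\lambda<\Lambda$ and $\gamma_1<\beta_1<\dots<\beta_{n-1}<\gamma_n$. Suppose that $Q(\beta_j)\ge\Lambda$ for all $j$, and that $E(A_i,\gamma_i)\le\lambda$ for matrices $A_i\succ0$ of axis ratio at most $\rho$. Then*
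$$n\le d\,\frac{(1+\kappa)^2}{4\kappa},\qquad \kappa=\rho^2\,\frac{\sqrt\Lambda+\sqrt\lambda}{\sqrt\Lambda-\sqrt\lambda}. \tag{8}$$
*In particular, if the fits are perfect and all $Q(\beta_j)>0$, then $n\le d(\rho+1/\rho)^2/4$.*

*Proof* Scale the matrices so that $I\preceq A_i\preceq\rho^2I$, and put $t=\sqrt{\lambda/\Lambda}$. The convex set $\{D(\beta_j)A:A\succ0,\ \det A\ge1\}$ has distance at least $\sqrt\Lambda$ from the origin. Let $y_j$ be the unit vector pointing to the nearest point of its closure. Then
$$\operatorname{tr}(Y_jA):=y_j^TD(\beta_j)A\ge\sqrt\Lambda\,(\det A)^{1/d}\qquad\text{for all }A\succ0 .$$
The symmetric matrix $Y_j$ defined in this way is therefore positive semi-definite and nonzero.

By (1), there is a vector $w_j\in\mathbb R^d$ with $y_j^TD_1A=w_j^TAq$ for all $A$. Hence
$$c_{ij}:=(\gamma_i-\beta_j)\,w_j^TA_iq=\operatorname{tr}(Y_jA_i)-y_j^TD(\gamma_i)A_i .$$
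The last term has modulus at most $\sqrt\lambda(\det A_i)^{1/d}\le t\operatorname{tr}(Y_jA_i)$. Consequently,
$$(1-t)\operatorname{tr}Y_j\le c_{ij}\le(1+t)\rho^2\operatorname{tr}Y_j .$$
After rescaling each $w_j$ we have $1\le c_{ij}\le\kappa$. The same bounds hold for $c_{in}:=w_n^TA_iq$ with $w_n=q/\|q\|^2$.

Take $U$ from Lemma 3 and set
$$M_{ij}=c_{ij}U_{ij}=(v_jw_j)^T(u_iA_iq).$$
Then $\operatorname{rank}M\le d$. The sum of the singular values of $M$ is thus at most $\sqrt d\,\|M\|_F$, and
$$S:=\sum_{i,j}c_{ij}U_{ij}^2=\operatorname{tr}(U^TM)\le\sqrt d\,\|M\|_F .$$
Multiply $(c_{ij}-1)(\kappa-c_{ij})\ge0$ by $U_{ij}^2$ and sum over $i,j$. Since $\sum U_{ij}^2=n$, we obtain
$$\kappa n\le(1+\kappa)S-\|M\|_F^2\le(1+\kappa)S-\frac{S^2}{d}\le\frac{d(1+\kappa)^2}{4}.\qquad\square$$

A linear change of coordinates multiplies (2) by a constant. In both theorems, the axis ratio may therefore be measured relative to any fixed reference ellipsoid.

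## 3 Numerical Algorithm

### 3.1 Tunneling Step

Given $\lambda$, $\rho$ and $\varepsilon$, one step consists of three operations.

1. Compute the roots of (4).
2. Solve the monotone equations (7).
3. For each candidate, minimize $\|D(\gamma_l)A\|$ over the compact convex set $\mathcal C=\{A:0\preceq A\preceq4\rho^2I,\ \det A\ge1\}$.

The matrix $A'$ in (6), scaled to determinant one, belongs to $\mathcal C$. So the step either finds a fit within the cost bound (6), or proves that no ellipsoid of axis ratio at most $\rho$ reaches the level $\lambda$. The level can then be adjusted by bisection. For $d=3$, the polynomial has degree at most six and $K=\lceil3\pi\rho^2/\varepsilon\rceil$.

### 3.2 Line Segment Case

If $\gamma$ is restricted to a closed interval, each candidate outside it is replaced by the nearest endpoint. Since $\varphi$ is monotone, this does not increase the phase distance to any admissible $\gamma$. Theorem 1 remains valid.

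### 3.3 Computation Time

The *level test* takes rational data, a rational line, and rational numbers $\rho\ge1$ and $\lambda>0$, of total bit length $L$. The dimension is part of the input. It is promised that one of the following cases holds, and the test must decide which.

- **(Y)** Some admissible ellipsoid of axis ratio at most $\rho$ has cost at most $\lambda$.
- **(N)** Every admissible ellipsoid has cost greater than $2\lambda$.

**Lemma 4** *The level test can be decided in time $\rho^2L^{O(1)}$.*

*Proof* Take $\varepsilon=1/8$ and double $K$. By the standard root size and separation bounds, the numbers $|u_j|$, $v_j$ and $1/v_j$ in (5) are at most $2^{L^{O(1)}}$. The same then holds for $\varphi'$ and the $|\gamma_l|$. The roots can be approximated in polynomial time [12]. Bisection therefore gives each candidate as a rational number, with phase error at most $\theta/2$, in polynomial time.

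The set $\mathcal C$ is bounded, contains the unit ball about $2I$, and has a polynomial membership test. The ellipsoid method [6, Sect. 4.3] computes each minimum of $\|D(\gamma_l)A\|$ to within $\sqrt\lambda/20$ in polynomial time. In case (Y), one minimum is at most $\frac97\sqrt\lambda$. In case (N), all of them exceed $\sqrt{2\lambda}$. □

## 4 Results and Discussion

To evaluate the bounds, we construct data for which the position of the center encodes a string of digits.

### 4.1 Data with Prescribed Quadrics

**Lemma 5** *Let $f_1,\dots,f_J$ be rational quadrics in $x\in\mathbb R^{n_0}$, and let $n_1,\dots,n_J\ge4$. There are an integer $C$ and a finite set of rational points $(x,y_1,\dots,y_J)$, with $y_j\in\mathbb R^{n_j}$, such that the quadrics vanishing on this set are exactly the linear combinations of*
$$f_j(x)+\|y_j\|^2-C,\qquad j=1,\dots,J. \tag{9}$$
*For suitable polynomially bounded $n_j$, the set can be computed in polynomial time.*

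*Proof* The nodes $0$, $\pm e_\mu$ and $e_\mu+e_{\mu'}$ ($\mu<\mu'$) determine a quadric in $x$. Choose $C$ larger than all values of the $f_j$ at these nodes.

Fix a node $\xi$ and let $S_j$ be the sphere $\|y_j\|^2=C-f_j(\xi)$. Write its squared radius as $ab/b^2$ with positive integers $a,b$. Lagrange's four-square theorem provides a rational point $y_j^\circ\in S_j$. With polynomially many coordinates, such a point can be read off from the binary expansion of $ab$, since every power of two is a sum of at most two squares.

Every other point of $S_j$ is a reflection $y(v)=y_j^\circ-2(v^Ty_j^\circ)v/\|v\|^2$. For a quadric $H$, the expression $\|v\|^4H(y(v))$ is a quartic form in $v$. It is determined by its values at the nonnegative integer vectors with coordinate sum four. Let $S_j'$ consist of $y_j^\circ$ and these $O(n_j^4)$ reflections. Then a quadric vanishing on $S_j'$ vanishes on $S_j$.

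For each node, take the points $(\xi,y_1,\dots,y_J)$ with $y_j\in S_j'$ and with $y_j\ne y_j^\circ$ for at most two indices. The quadrics (9) vanish at all these points.

Conversely, let $F$ vanish there. The function $F(\xi,\cdot)$ is a sum of terms that involve at most two blocks each. By inclusion–exclusion it vanishes on $\prod S_j'$, and then, block by block, on $\prod S_j$. The symmetries $y_j\mapsto-y_j$ show that it has no terms linear in $y_j$ and no terms mixing two blocks. Its quadratic form in $y_j$ is constant on $S_j$, so it equals $t_j\|y_j\|^2$, where $t_j$ does not depend on $\xi$.

The coefficients of the terms of $F$ linear in $y_j$ are affine in $x$ and vanish at every node, so they are zero. Subtracting the combination of (9) with coefficients $t_j$ thus leaves a quadric in $x$ alone. It vanishes at all nodes and is zero. □

### 4.2 Encoding Digits in the Center

Fix integers $m,s\ge2$, and put $w=4s$ and $\delta=\frac18(5w)^{-m}$. A string $\sigma\in\{0,\dots,s-1\}^m$ has the value $t(\sigma)=\sum_i\sigma_iw^{-i}\in[0,\frac14)$. Below, $i,j$ denote positions and $a,b$ denote digits.

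A *table* $p$ consists of real numbers $p_0$, $p_{ia}$ and $p_{ia,jb}=p_{jb,ia}$ ($i\ne j$) with
$$\sum_ap_{ia}=p_0,\qquad\sum_bp_{ia,jb}=p_{ia}.$$
It is *stochastic* if it is nonnegative and $p_0=1$. Examples are the one-digit and two-digit probabilities of a random string. We write $p^\sigma$ for the table of the fixed string $\sigma$, and $\bar p$ for that of a uniformly random string. Define the linear forms
$$\ell(p)=\sum_{i,a}aw^{-i}p_{ia},\qquad \ell_{ia}(p)=aw^{-i}p_{ia}+\sum_{j\ne i}\sum_bbw^{-j}p_{ia,jb}.$$
They satisfy $\sum_a\ell_{ia}=\ell$ and $\ell_{ia}(p^\sigma)=t(\sigma)p^\sigma_{ia}$. The next lemma is a stable converse of the second identity.

**Lemma 6** *Let $p$ be stochastic and $t\in\mathbb R$. Suppose that $\sum_a|tp_{ia}-\ell_{ia}(p)|\le2\delta$ for every $i$. Then some string $\sigma$ satisfies*
$$|t-t(\sigma)|\le\tfrac14w^{-m},\qquad\sum_i\sum_{a\ne\sigma_i}p_{ia}\le\tfrac14 .$$

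*Proof* We choose the digits successively. Put $t_i=w^i\big(t-\sum_{j<i}\sigma_jw^{-j}\big)$, let $\sigma_i$ be a digit nearest to $t_i$, and set $e_i=w^{-i}\sum_a|a-\sigma_i|p_{ia}$. The definition of $\ell_{ia}$ gives
$$w^{-i}(t_i-a)p_{ia}=\big(tp_{ia}-\ell_{ia}(p)\big)+\sum_{j<i}\sum_b(b-\sigma_j)w^{-j}p_{ia,jb}+\sum_{j>i}\sum_bbw^{-j}p_{ia,jb}.$$
The last double sum lies between $0$ and $\frac14w^{-i}p_{ia}$. For $a\ne\sigma_i$ we have $|t_i-a|\ge\frac12|a-\sigma_i|$, and so $|t_i-a|-\frac14\ge\frac14|a-\sigma_i|$. Taking absolute values and summing over these $a$ yields
$$\tfrac14e_i\le2\delta+\sum_{j<i}e_j .$$
By induction, $2\delta+\sum_{i\le m}e_i\le5^m\cdot2\delta=\frac14w^{-m}$. The first claim follows from $|t-\ell(p)|\le2\delta$ and $|\ell(p)-t(\sigma)|\le\sum e_i$. The sum in the second claim is at most $w^m\sum e_i$. □

The error grows only by the factor 5 per digit, however large the base is. This is what will make the exponent sharp.

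Ellipsoids require strictly positive tables, so we replace $\ell_{ia}$ by the linear forms
$$\tilde\ell_{ia}(p)=\ell_{ia}(p)+\delta\Big(\frac{\ell(p)-\delta\ell(\bar p)p_0}{(1-\delta)s}-\ell_{ia}(\bar p)p_0\Big).$$
Substitution, and the bound $0\le\ell\le\frac14$ on stochastic tables, give
$$\tilde\ell_{ia}(p)=t(\sigma)p_{ia}\quad\text{for }p=(1-\delta)p^\sigma+\delta\bar p, \tag{10}$$
$$\sum_a|\tilde\ell_{ia}(p)-\ell_{ia}(p)|\le\delta\quad\text{for stochastic }p. \tag{11}$$

A *clause* $R$ is a set of pairs $(i,a)$. The string $\sigma$ satisfies $R$ if $(i,\sigma_i)\in R$ for some $i$. Fix a list of clauses, possibly empty, and an integer $k\ge1$.

Let $V$ be the vector space of tables $p$ together with numbers $z^l_{ia}$, $-1\le l\le k$, subject to
$$z^0_{ia}=p_{ia},\qquad z^{-1}_{ia}=z^1_{ia},\qquad z^k_{ia}=\tilde\ell_{ia}(p).$$
For each index $\mu$ in the following list we introduce a coordinate $x_\mu$, linear forms $\alpha_\mu,\omega_\mu$ on $V$, and an entry $q_\mu$ of the direction vector.

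| Index $\mu$ | $\alpha_\mu$ | $\omega_\mu$ | $q_\mu$ |
|---|---|---|---|
| $(i,a,l)$, $0\le l<k$ | $(2p_{ia}+z^l_{ia})/3$ | $(4z^1_{ia}+z^{l-1}_{ia}+z^{l+1}_{ia})/6$ | 1 |
| $(i,a,j,b)$, $i<j$ | $p_{ia,jb}$ | 0 | 0 |
| clause $R$ | $\big(\sum_{(i,a)\in R}p_{ia}-p_0/2\big)/m$ | 0 | 0 |

The values $\alpha_\mu(v)$ determine $v\in V$. Hence a subfamily $(\alpha_\mu)_{\mu\in\mathcal B}$ is a coordinate system on $V$, and there are rational quadrics $f_\mu$ with
$$\sum_\mu\big(\alpha_\mu(v)x_\mu^2-2\omega_\mu(v)x_\mu\big)=\sum_{\mu\in\mathcal B}\alpha_\mu(v)f_\mu(x).$$
Lemma 5 gives data whose vanishing quadrics are exactly
$$F_v=\sum_\mu\big(\alpha_\mu(v)x_\mu^2-2\omega_\mu(v)x_\mu\big)+\sum_{\mu\in\mathcal B}\alpha_\mu(v)\big(\|y_\mu\|^2-C\big),\qquad v\in V. \tag{12}$$
The entries of $q$ in the $y$-coordinates are zero. Without clauses, the block sizes can be chosen to give any dimension
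$$d\ge5\Big(kms+\binom m2s^2\Big). \tag{13}$$
Let $T_l$ denote the Chebyshev polynomial of degree $l$.

**Lemma 7** *These data have the following properties.*

*(a) If $\sigma$ satisfies all clauses and $T_k(\gamma)=t(\sigma)$, there is a perfect fit at $\gamma$ with squared axis ratio at most $24s^2(20s)^m$.*

*(b) If $|T_k(\gamma)-t(\sigma)|>\frac14w^{-m}$ for all strings $\sigma$, then $Q(\gamma)>0$.*

*Proof* By (12), $D(\gamma)A=0$ holds exactly if $A$ is the diagonal matrix of some $F_v$ with $\gamma q_\mu\alpha_\mu(v)=\omega_\mu(v)$ for all $\mu$. These equations say that $z^1_{ia}=\gamma p_{ia}$ and $z^{l+1}_{ia}=2\gamma z^l_{ia}-z^{l-1}_{ia}$. They are therefore equivalent to
$$z^l_{ia}=T_l(\gamma)p_{ia}\quad(0\le l<k),\qquad\tilde\ell_{ia}(p)=T_k(\gamma)p_{ia}. \tag{14}$$

For (a), take the table in (10) and define $z$ by (14). As $|T_k(\gamma)|<1$, we have $|\gamma|<1$ and $|T_l(\gamma)|\le1$. The three kinds of diagonal entries then lie in $[\delta/(3s),1]$, $[\delta/s^2,1]$ and $[1/(4m),1]$. The condition number is at most $3s^2/\delta=24s^2(20s)^m$.

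For (b), suppose that $\ker D(\gamma)$ contains a nonzero $A\succeq0$. Its table is nonnegative. If $p_0=0$, then $p=0$, and (14) gives $A=0$. We may thus scale $p$ to be stochastic. By (11) and (14), Lemma 6 applies with $t=T_k(\gamma)$, contrary to the assumption. Now (3) gives the claim. □

### 4.3 Sharpness of the Valley Bound

Let $\nu(d,\rho)$ be the largest number of perfect fits of axis ratio at most $\rho$ whose centers are pairwise separated by positions with $Q>0$. The maximum is taken over all data and lines in $\mathbb R^d$. By Theorem 2, $\nu(d,\rho)\le d(\rho+1/\rho)^2/4$.

**Theorem 3**

*(a) If $0<\rho-1/\rho<2/\sqrt d$, then $\nu(d,\rho)=d$.*

*(b) As $\rho\to\infty$, we have $\nu(d,\rho)=d\rho^{2-o(1)}$, uniformly for $d\ge(\ln\rho)^4$.*

*(c) If the axis ratio is unrestricted, $2^m$ separated perfect fits occur in dimension $10m^2$ for every $m\ge2$.*

*Proof* (a) The upper bound is smaller than $d+1$. For the lower bound, let $H$ be a matrix with distinct real eigenvalues and with the linearly independent eigenvectors $\mathbf 1+(\rho^2-1)e_i$. Consider the equations
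$$x_i^2-1-2\eta(H^Tx)_i=0,\qquad i=1,\dots,d,$$
in the coordinates of $x\in\mathbb R^d$. For small $\eta>0$, the implicit function theorem gives a solution near each vertex of $\{-1,1\}^d$. Take these solutions as data, and take $q=\mathbf 1$.

The quadrics vanishing at the vertices form a space of dimension $d$, and this dimension cannot increase under a small perturbation. The displayed quadrics therefore span all quadrics vanishing on the data. It follows that $D(\gamma)A=0$ exactly if $A=\operatorname{diag}(a)$ and $\eta Ha=\gamma a$. This gives $d$ perfect fits of axis ratio $\rho$. By (3), $Q$ is positive at all other positions.

(b) Use the construction of Sect. 4.2 without clauses. The polynomial $T_k$ traverses $[-1,1]$ monotonically $k$ times, so Lemma 7(a) gives $ks^m$ perfect fits. All values $t(\sigma)$ are multiples of $w^{-m}$. Between two consecutive centers, $T_k$ takes a value $\pm1$ or $t(\sigma)+\frac12w^{-m}$. There $Q>0$ by Lemma 7(b).

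Now choose $s=m$, with $m$ maximal subject to $24m^2(20m)^m\le\rho^2$. Then $m=o(\ln\rho)$ and $m^m=\rho^{2-o(1)}$. For large $\rho$ we have $d\ge5m^4$, so $k=\lfloor d/(10m^2)\rfloor$ is positive and satisfies (13). Thus
$$\nu(d,\rho)\ge km^m\ge\frac{d\,m^{m-2}}{20}=d\rho^{2-o(1)}.$$
Theorem 2 gives the upper bound.

(c) Take $s=2$ and $k=1$ in the same construction. □

### 4.4 Sharpness of the Computation Time

The Strong Exponential Time Hypothesis (SETH) [7] asserts that for every $\alpha>0$ there is a clause width for which satisfiability in $n$ variables cannot be decided in time $O(2^{(1-\alpha)n})$.

**Theorem 4** *The level test is NP-hard. It can be decided in time $\rho^2L^{O(1)}$. Unless SETH fails, it cannot be decided in time $\rho^{2-\alpha}L^{O(1)}$ for any $\alpha>0$. Both hardness statements remain true if the fit in case (Y) is promised to be perfect.*

*Proof* The upper bound is Lemma 4. For the lower bounds, take a formula in conjunctive normal form with $n\ge4$ variables. Let $s$ be the power of two with $n\le s<2n$. Divide the variables, adding dummy ones if necessary, into $m=\lceil n/\log_2s\rceil$ groups of size $\log_2s$. A digit is an assignment to one group, and each clause of the formula becomes a clause as in Sect. 4.2.

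Construct the data with $k=1$, using the polynomial-time version of Lemma 5. Then $V$ is the space of tables. Put
$$\rho=\Big\lceil\sqrt{24s^2(20s)^m}\Big\rceil=2^{n/2+o(n)}.$$
If the formula is satisfiable, Lemma 7(a) gives a perfect fit of axis ratio at most $\rho$.

It remains to show that a sufficiently small cost implies satisfiability. Below, "poly" denotes fixed polynomials in the length of the formula. Let $A\succ0$ with $\operatorname{tr}A=1$, and put $\tau=\|D(\gamma)A\|$. Then $E(A,\gamma)\ge\tau^2$. Let $F$ be the corresponding quadric with the optimal constant term.

The matrix that evaluates quadrics at the data is rational and of polynomial size. Its least positive singular value is therefore at least $2^{-\mathrm{poly}}$. Hence the coefficients of $F$ lie within $\tau_1=2^{\mathrm{poly}}\tau$ of those of some $F_p$. As $A$ has positive diagonal, all $p_{ia}$ and $p_{ia,jb}$ are at least $-\tau_1$. Adding $s^2\tau_1\bar p$ makes $p$ nonnegative and keeps the coefficient error below $2^{\mathrm{poly}}\tau$.

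Every diagonal entry of $F_p$ is now at most $p_0$. Since $\operatorname{tr}A=1$, we obtain $p_0\ge1/(2d)$ once the error is below $1/(2d)$. Divide $F$ and $p$ by $p_0$. We conclude that there is a threshold $\tau_0=2^{-\mathrm{poly}}$ with the following property. If $\tau\le\tau_0$, then the entries of the rescaled $A$ and $\gamma Aq$ differ by at most $\zeta=\delta/(2msd)$ from their counterparts in $F_p$, for a stochastic table $p$. In particular,
$$|(Aq)_{ia}-p_{ia}|\le d\zeta,\qquad|\gamma(Aq)_{ia}-\tilde\ell_{ia}(p)|\le\zeta .$$

Summing over $a$ and using (11) gives $|\gamma|(1-\delta)\le\frac14+2\delta$, so $|\gamma|\le1$. Therefore
$$\sum_a|\gamma p_{ia}-\ell_{ia}(p)|\le\delta+s(d+1)\zeta\le2\delta .$$
Let $\sigma$ be the string from Lemma 6. The diagonal entry of $A$ belonging to a clause $R$ is positive, so
$$\sum_{(i,a)\in R}p_{ia}\ge\tfrac12-m\zeta>\tfrac14 .$$
By the second estimate in Lemma 6, $R$ contains a pair $(i,\sigma_i)$. Thus $\sigma$ satisfies the formula.

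With $\lambda=\tau_0^2/2$, satisfiable formulas give case (Y) and unsatisfiable formulas give case (N). This proves NP-hardness. A running time $\rho^{2-\alpha}L^{O(1)}$ would decide satisfiability for every fixed clause width in time $2^{(1-\alpha/2)n+o(n)}$, contradicting SETH. □

The same reduction shows that it is NP-hard to decide whether any ellipsoid with center on a given line passes through given points. This question does not involve the cost function. Replacing the algebraic distance by the geometric distance therefore does not remove the difficulty.

## 5 Conclusion

In high dimension, a line constraint on the center can create superpolynomially many valleys, but only if very elongated ellipsoids are admitted. For axis ratio at most $\rho$, the number of separated perfect fits is at most $d(\rho+1/\rho)^2/4$. The maximum is exactly $d$ near the sphere, and it is $d\rho^{2-o(1)}$ for large $\rho$ and $d\ge(\ln\rho)^4$. Tunneling survives in an approximate form that uses complex roots, and the exponent of $\rho$ in its running time is optimal under SETH.

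The lower bounds for large $\rho$ require a growing dimension, so they do not determine the exact number of valleys in $\mathbb R^3$. We also do not know whether the factor $d^{3/2}$ in the candidate list can be reduced to $d$. No numerical experiments were carried out, and the practical performance of the tunneling step remains to be examined.
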